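\documentclass[11pt,a4paper]{article}
\usepackage{amsmath,amssymb,latexsym}

\newcommand{\dR}{\mathbb{R}}
\newcommand{\mean}[1]{\left\langle #1\right\rangle}
\newcommand{\proofbox}{\hspace{\fill}{$\Box$}}
\newtheorem{theorem}{Theorem}
\newtheorem{definition}{Definition}
\newtheorem{proposition}{Proposition}
\newtheorem{remark}{Remark}
\newenvironment{proof}{\noindent Proof.}{\proofbox\medskip}

\begin{document}

\title{\bf A Short Proof of Steklov Convexification\\ for Multivariate Quartic Polynomials}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
{\sf The Steklov function $\mu_f(x,t)$ is the mean of $f$ over the cube with centre $x$ and side $2t$. For a quartic polynomial $f$ in $n$ variables, Burachik and Kaya computed $\mu_f$ by induction on $n$. They deduced that, if the Laplacian of $f$ has a positive definite Hessian, then $\mu_f(\cdot,t)$ is convex on a given ball once $t$ exceeds an explicit threshold. We prove this theorem, with the same threshold, without computing $\mu_f$: a second directional derivative of $f$ is quadratic, so its mean depends only on the centre and the second moments of the cube. Independently, we recover the formula for $\mu_f$ by checking four monomials at the origin. Each proof takes a few lines and treats all dimensions at once.}
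\end{abstract}

\begin{verse}
{\em Key words}\/: {\sf Global optimization, quartic polynomial, Steklov function, convexification, mean value formula.}
\end{verse}

\section{Introduction}

Finding a global minimizer of a {\em multivariate quartic polynomial} (MQP) $f:\dR^n\to\dR$ is a recurring task in signal processing, sensor network localization and phase retrieval; see \cite{BK} and its references. Such polynomials are hard to handle, and even deciding whether one is convex is NP-hard \cite{AOPT}. One strategy is to average $f$ until it becomes convex, minimize the average, and follow the minimizer as the averaging window shrinks. Its first step requires knowing how large a window is enough.

In \cite{ABK}, Ar{\i}kan, Burachik and Kaya answer this question for a class of univariate functions, using the {\em Steklov function} $\mu_f$. In \cite{BK}, Burachik and Kaya treat MQPs. Their main result, the {\em Steklov convexification} theorem \cite[Theorem 2]{BK}, gives an explicit $t_0$ such that $\mu_f(\cdot,t)$ is convex on a prescribed ball for every $t>t_0$. Their proof, the only one we know of, has three stages. First, $\mu_f$ is computed for $n=1$. Next, an induction on $n$ yields a closed formula for $\mu_f$ \cite[Theorem 1]{BK}. This stage carries most of the work, since it splits an iterated integral into four terms and evaluates each. Finally, the formula is differentiated twice and Weyl's eigenvalue inequality is applied.

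Expressing means through derivatives is a classical idea. For spheres it is Pizzetti's formula (see \cite{Lysik}), and in \cite{Zalcman}, Zalcman relates means to differential operators for general measures of compact support. The formula for $\mu_f$ is a terminating expansion of this kind. For Gaussian windows, Mobahi studies convexity under heavy smoothing in \cite{MobThesis}, and in \cite{Mob} he averages polynomials one monomial at a time, by means of Hermite polynomials. We also recall a preprint of Wang \cite{Wang} on convexifying polynomials by the heat flow, whose text was not available to us.

In the present paper, we differentiate first and average afterwards. The function to be averaged then has degree two, and the only nonzero moment to compute is the mean of $s^2$ over $[-t,t]$. This removes the univariate formula, the induction and all fourth-order terms from the proof of the convexification theorem, and no general mean value expansion takes their place. So that nothing in \cite[Theorems 1--2]{BK} is lost, we also give a separate short proof of the formula for $\mu_f$.

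Both theorems are due to Burachik and Kaya, as is the Rayleigh quotient estimate that ends our proof of the second. The calculus we use is standard. Our contribution is the shorter route.

The paper is arranged as follows. Section~\ref{sec:convexification} contains the two proofs, followed by the semidefinite case and an example showing that the threshold is sharp. Section~\ref{sec:conclusion} concludes.

\section{Steklov Convexification}
\label{sec:convexification}

\begin{definition}\rm
For $t>0$ and a continuous function $g:\dR^n\to\dR$, write
\[
\mean{g(u)}:=\frac{1}{(2t)^n}\int_{[-t,t]^n} g(u)\,du\,.
\]
The {\em Steklov function} of a continuous $f:\dR^n\to\dR$ is
\begin{equation}\label{Steklov}
\mu_f(x,t):=\mean{f(x+u)}\,,\qquad x\in\dR^n,\ t>0\,.
\end{equation}
\end{definition}

This is \cite[Definition 1]{BK} after the substitution $\tau=x+u$. By symmetry, a monomial in $u$ with an odd exponent has mean zero. Integrating powers gives
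\begin{equation}\label{moments}
\mean{1}=1\,,\qquad \mean{u_i^2}=\frac{t^2}{3}\,,\qquad \mean{u_i^4}=\frac{t^4}{5}\,,\qquad \mean{u_i^2u_j^2}=\frac{t^4}{9}\quad(i\ne j)\,.
\end{equation}

Throughout, a MQP is any real polynomial on $\dR^n$ of degree at most four, with $n\ge1$. Subscripts on a function indicate partial derivatives, as in $f_{ii}=\partial^2f/\partial x_i^2$. The Hessians of $f$ and of $\mu_f(\cdot,t)$ are $\nabla^2f$ and $\nabla_{xx}\mu_f$. We write $B[0,L]$ for the closed Euclidean ball of radius $L$ about the origin. For a symmetric matrix $A$, $\lambda_n(A)$ is the least eigenvalue, and $A\succeq0$ means that $\lambda_n(A)\ge0$.

We begin with the closed formula. A reader interested only in convexity may go directly to Theorem~\ref{thm:convexity}, which does not use it.

\begin{theorem}[Steklov Polynomial; Theorem 1 in \cite{BK}]\label{thm:formula}
For every MQP $f$, every $x\in\dR^n$ and every $t>0$,
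\begin{equation}\label{formula}
\mu_f(x,t)=f(x)+\frac{t^2}{6}\sum_{i=1}^n f_{ii}(x)+\left(\frac{1}{120}\sum_{i=1}^n f_{iiii}+\frac{1}{36}\sum_{i<j}f_{iijj}\right)t^4\,.
\end{equation}
\end{theorem}
\begin{proof}
Replacing $f$ by the MQP $f(x+\cdot)$, we may take $x=0$. Both sides are linear in $f$, so we may take $f$ to be a monomial $u^\alpha$. Its only nonzero derivative at the origin is $\partial^\alpha u^\alpha=\alpha_1!\cdots\alpha_n!$. If some exponent is odd, both sides therefore vanish. Otherwise $f$ is $1$, $u_i^2$, $u_i^4$ or $u_i^2u_j^2$ with $i<j$, and the right-hand side is $1$, $2t^2/6$, $24t^4/120$ or $4t^4/36$, respectively. These are the four values in \eqref{moments}.
\end{proof}

The main theorem involves the Hessian of the Laplacian of $f$,
\[
C:=\sum_{i=1}^n\nabla^2 f_{ii}\,,
\]
which is a constant symmetric matrix because $f$ has degree at most four.

\begin{theorem}[Steklov Convexification; Theorem 2 in \cite{BK}]\label{thm:convexity}
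Let $f$ be a MQP with $\lambda_n(C)>0$, let $L>0$, and put
\[
\theta_L:=\min_{x\in B[0,L]}\lambda_n(\nabla^2f(x))\,,\qquad t_0:=\sqrt{\frac{6\,|\theta_L|}{\lambda_n(C)}}\,.
\]
Then $\mu_f(\cdot,t)$ is strictly convex on $B[0,L]$ for every $t>t_0$.
\end{theorem}
\begin{proof}
Fix a unit vector $v$ and let $q(x):=v^T\nabla^2f(x)\,v$. Then $\sum_i q_{ii}=v^TCv$ and, since $q$ has degree at most two,
\[
q(x+u)=q(x)+\sum_{i}q_i(x)\,u_i+\frac12\sum_{i,j}q_{ij}\,u_iu_j\,.
\]
Here $u_i$ and $u_iu_j$, $i\neq j$, have mean zero, and $u_i^2$ has mean $t^2/3$. Differentiating \eqref{Steklov} under the integral sign thus gives
\begin{equation}\label{key}
v^T\nabla_{xx}\mu_f(x,t)\,v=\mean{q(x+u)}=v^T\nabla^2f(x)\,v+\frac{t^2}{6}\,v^TCv\,.
\end{equation}
For $x\in B[0,L]$ and $t>t_0$, this is at least $\theta_L+t^2\lambda_n(C)/6>\theta_L+|\theta_L|\ge0$. Hence the Hessian of $\mu_f(\cdot,t)$ is positive definite on $B[0,L]$.
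\end{proof}

The two theorems are now proved. The rest of this section consists of comments on the statement and consequences of \eqref{key}, which holds for every MQP, every $x$ and every $t>0$.

\begin{remark}\rm
In \cite{BK}, the conclusion is worded as convexity of $\mu_f$ over $B[0,L]\times(t_0,+\infty)$. The proof there makes clear that this means convexity in $x$ for each fixed $t$, as stated above. Joint convexity in $(x,t)$ can fail. Indeed, for $n=1$, $L=1$ and $f(x)=x^4-2x^2$, we have $\theta_L=-4$, $C=24$, $t_0=1$ and
\[
\mu_f(x,t)=x^4+2(t^2-1)\,x^2-\frac23\,t^2+\frac15\,t^4\,.
\]
At $(x,t)=(1/2,1)$, the Hessian in both variables has determinant $3\cdot\frac{31}{15}-4^2<0$. The determinant stays negative for $t$ slightly larger than $1$.
\proofbox
\end{remark}

\begin{remark}\label{rem:windows}\rm
The induction in \cite{BK} relies on the cube being a product of intervals, whereas the proof of Theorem~\ref{thm:convexity} does not. Let $\nu$ be any compactly supported probability measure with mean zero and covariance matrix $(\sigma_{ij})$. Averaging the same expansion of $q$ shows that $x\mapsto\int f(x+u)\,d\nu(u)$ has Hessian
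\[
\nabla^2f(x)+\frac12\sum_{i,j}\sigma_{ij}\,\nabla^2f_{ij}\,.
\]
For instance, the Euclidean ball of radius $t$ has covariance $t^2I/(n+2)$. With this window, Theorem~\ref{thm:convexity} holds with $2(n+2)$ in place of $6$.
\proofbox
\end{remark}

The case of a singular $C$ is treated in \cite[Lemma 2(a)]{BK}, in coordinates given by eigenvectors of $C$. We restate that result without coordinates and derive it from \eqref{key}, by the compactness argument commonly used for Finsler's lemma \cite{Finsler}.

\begin{proposition}[Semidefinite Case]
Let $f$ be a MQP with $C\succeq0$, and let $L>0$. Each of the following statements implies the next.
\begin{itemize}
\item[(i)] $v^T\nabla^2f(x)\,v>0$ for all $x\in B[0,L]$ and all unit vectors $v$ with $Cv=0$.
\item[(ii)] $\mu_f(\cdot,t)$ is convex on $B[0,L]$ for all sufficiently large $t$.
\item[(iii)] $v^T\nabla^2f(x)\,v\ge0$ for all $x\in B[0,L]$ and all unit vectors $v$ with $Cv=0$.
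\end{itemize}
\end{proposition}
\begin{proof}
Assume (i). Let $K:=B[0,L]\times\{v:\|v\|=1\}$, and let $U_t$ be the set of $(x,v)\in K$ at which \eqref{key} is positive. These sets are open in $K$ and increase with $t$. They cover $K$, because either $v^TCv>0$ and a large $t$ will do, or $Cv=0$ and (i) applies. By compactness, $U_t=K$ for all large $t$, which gives (ii).

Assume (ii) and take $t$ large. Then \eqref{key} is nonnegative in the interior of the ball, and by continuity on the whole ball. Choosing $v$ with $Cv=0$ gives (iii).
\end{proof}

\subsection{An example with an exact threshold}

Consider the family used for the numerical experiments in \cite{BK},
\[
f(x)=\sum_{i=1}^n a_ix_i^4+x^TBx+d^Tx\,,
\]
where all $a_i>0$, $d\in\dR^n$, and $B$ is symmetric with $\lambda_n(B)<0$. Put $D:={\rm diag}(a_1,\ldots,a_n)$. Then $C=24D$ and $\theta_L=2\lambda_n(B)$ for every $L$, so that Theorem~\ref{thm:convexity} gives the value $t_0^2=|\lambda_n(B)|/(2\min_i a_i)$ found in \cite[Section 2.1]{BK}. By \eqref{key},
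\[
\nabla_{xx}\mu_f(x,t)=12\,{\rm diag}(a_1x_1^2,\ldots,a_nx_n^2)+2B+4t^2D\,.
\]
The first term is positive semidefinite and vanishes at the origin. Hence $\mu_f(\cdot,t)$ is convex on $B[0,L]$, or equivalently on $\dR^n$, exactly when $B+2t^2D\succeq0$, that is, when
\[
t^2\ge-\frac12\,\lambda_n\big(D^{-1/2}BD^{-1/2}\big)\,.
\]
If the $a_i$ are all equal, the right-hand side is $t_0^2$. The constant $6$ in Theorem~\ref{thm:convexity} therefore cannot be lowered in any dimension.

\section{Conclusion}
\label{sec:conclusion}

The Steklov convexification theorem rests on one fact: averaging a quadratic function over a centred window adds a constant to it. Applied to the Hessian of a MQP, this gives the threshold of \cite{BK} directly, and it does so for windows other than cubes as well. The full expression for $\mu_f$ is not needed for this purpose, and follows separately from four moments of the cube. Our arguments concern only the convexification step of the trajectory method in \cite{BK}. They do not address when the trajectory ends at a global minimizer.

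\end{document}
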